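# Delay margins of consensus on the average in directed networks of given maximum degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the maximum degree of a network constrains the delay tolerated by the storage-based consensus on the average protocol of Zareh, Seatzu and Franceschelli. The setting is theirs: a strongly connected directed graph with unit weights, one constant delay, and a tuning parameter that tends to zero. We prove that, for every $\Delta\ge2$, the limit points of the delay margins of graphs with maximum degree $\Delta$ form exactly the interval $[1/(2\Delta),\kappa]$. The constant $\kappa$ does not depend on $\Delta$. It is the logarithmic capacity of the stability region of the scalar delay equation, and $0.641<\kappa<0.662$. The proof constructs balanced graphs, of very large size, with arbitrarily large hubs and exactly known Laplacian eigenvalues.

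## 1 Introduction

Agents that react to outdated information can destabilize a consensus protocol. An agent with many neighbors reacts strongly, so one expects hubs to make a network fragile. For undirected graphs this was proved in [1]: the delay margin is $\pi/(2\lambda_{\max})$, and the largest Laplacian eigenvalue $\lambda_{\max}$ exceeds the maximum degree $\bar\delta$.

In [2] a surplus variable is used to reach consensus on the average in any strongly connected directed graph. In [3] a continuous time version with a delay is analyzed. For a small tuning parameter, its Theorem 2 guarantees convergence for delays below $\frac1{2\bar\delta}\arctan(|\Re\lambda_3|/\bar\delta)$, where $|\Re\lambda_3|$ is the spectral gap of the two Laplacians. In [4] admissible delays on balanced directed graphs are also related to the maximum degree. These sufficient conditions do not say how large the margin of a directed graph with hubs can be.

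In [5] an infinite stochastic matrix other than the identity is constructed whose spectrum is $\{1\}$. Thus, with real weights and infinitely many states, the spectrum does not control the diagonal. This is the closest result we know of in that direction, although we do not use it. Finite graphs with unit weights face a further obstruction, because their eigenvalues are algebraic integers.

In [6, 7] logarithmic capacity is shown to govern which sets contain infinitely many algebraic integers together with their conjugates. In [8, 9] the nonzero spectra of primitive real and integer matrices are characterized. Applied to $\bar\delta I-\mathcal L$, those realizations may add the Laplacian eigenvalue $\bar\delta$, which is what we must avoid. In [10, 11] limit points of spectral radii of graphs are determined, and our main statement has the same form.

For unit weights and a vanishing tuning parameter, this paper makes three contributions.

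- We determine all limit points of the delay margins of strongly connected graphs with maximum degree $\Delta\ge2$. They form the interval $[1/(2\Delta),\kappa]$.
- We show that no margin exceeds $\pi/4$, and that only finitely many values occur above any level $t>\kappa$.
- For every $\Delta\ge2$ we construct a strongly connected balanced graph of maximum degree $\Delta$ whose Laplacian eigenvalues all lie in $\{0,2,(3\pm\sqrt5)/2\}$.

Section 2 fixes the notation and Section 3 defines the margin. Section 4 contains the results and their proofs. Examples are given in Section 5 and open questions in Section 6.

## 2 Preliminaries

Graphs are finite and directed, without loops or parallel edges. Let $A$ be the $0/1$ adjacency matrix of a graph $\mathcal G$ with $n$ nodes, and let $D_{in},D_{out}$ be the diagonal matrices of its row and column sums. Put $\mathcal L_{in}=D_{in}-A$ and $\mathcal L_{out}=D_{out}-A$. The largest entry of $D_{in}$ and $D_{out}$ is $\bar\delta$. The graph is *balanced* if $D_{in}=D_{out}$, and then both Laplacians are written $\mathcal L$.

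Define
$$\Lambda=\{re^{i\phi}:\ |\phi|\le\pi/2,\ 0\le r\le\pi/2-|\phi|\}.$$
Its boundary is the curve $i\omega e^{-i\omega}$, $|\omega|\le\pi/2$, whose outer normal has argument $\pi-\omega-\arctan\omega$. Hence $\Lambda$ is convex. Its only corner is the point $\pi/2$, where the arguments of the outer normals fill $[-\arctan\frac2\pi,\arctan\frac2\pi]$. Since $\omega\le\frac\pi2\sin\omega$ on $[0,\pi/2]$, the set $\Lambda$ lies in the disc with diameter $[0,\pi/2]$. Its gauge
$$\gamma(\lambda)=\frac{|\lambda|}{\pi/2-|\arg\lambda|}\quad(\Re\lambda>0),\qquad\gamma(0)=0,$$
is positively homogeneous and subadditive.

Let $\kappa$ be the logarithmic capacity of $\Lambda$ and $\nu_0$ its equilibrium measure [12]. The Green function
$$g(\lambda)=\int\log|\lambda-\xi|\,d\nu_0(\xi)-\log\kappa$$
is continuous, zero on $\Lambda$ and positive outside. The area of $\Lambda$ is $\pi^3/24$ and its perimeter is less than $4.159$. The classical inequalities $\sqrt{\text{area}/\pi}\le\kappa\le\text{perimeter}/(2\pi)$ give
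$$0.641<\kappa<0.662.$$
We use Fekete's theorem [6]: *only finitely many algebraic integers have all their conjugates in a given compact set of capacity less than one.*

Let $\mu$ and $\varphi$ be the functions of Möbius and Euler, and let $W_k(y)=\sum_{d\mid k}\mu(k/d)y^d$. For a monic $q\in\mathbb Z[y]$, let $W_k[q]$ be the sum of $W_k$ over the roots of $q$, with multiplicity. These are the net traces of [8, 9]. Taking logarithms shows that
$$q^*(v):=\prod_{q(y)=0}(1-yv)=\prod_{k\ge1}(1-v^k)^{W_k[q]/k}.\tag{1}$$
The exponents are integers, by induction on $k$.

Put $\theta_0=(1+\sqrt5)/2$. We call $q$ *admissible* if $W_k[q]>0$ for all $k\ge1$ and $q$ has a simple root $\theta\in[\theta_0,2)$ that exceeds the modulus of every other root. For example, $y^2-y-1$ is admissible. Indeed, its net traces count the closed walks of least period $k$ for the matrix $\left[\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right]$, and every period occurs.

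## 3 Consensus on the average protocol

Let $\mathcal G$ be strongly connected, with $n\ge2$. The protocol of [3] is
$$\begin{bmatrix}\dot x(t)\\ \dot z(t)\end{bmatrix}=M(\varepsilon)\begin{bmatrix}x(t-\tau)\\ z(t-\tau)\end{bmatrix},\qquad M(\varepsilon)=\begin{bmatrix}-\mathcal L_{in}&\varepsilon I\\ \mathcal L_{in}&-\mathcal L_{out}-\varepsilon I\end{bmatrix},$$
with constant initial history $(x_0,0)$.

For small $\varepsilon>0$, zero is a simple eigenvalue of $M(\varepsilon)$ and all other eigenvalues have negative real part [3, Proposition 1]. The first delay at which stability is lost is
$$\tau_c(\varepsilon)=1\big/\max_{\lambda\in\operatorname{spec}M(\varepsilon)}\gamma(-\lambda),$$
and for $\tau<\tau_c(\varepsilon)$ all entries of $x(t)$ converge to the average of $x_0$ [3, Section 4].

As $\varepsilon\to0$, all but two eigenvalues tend to the nonzero eigenvalues of $-\mathcal L_{in}$ and $-\mathcal L_{out}$. One of the remaining two is zero, so the other is real and tends to zero. Therefore
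$$\tau_0(\mathcal G):=\lim_{\varepsilon\to0^+}\tau_c(\varepsilon)=1\big/\max_{\lambda\in\operatorname{spec}\mathcal L_{in}\cup\operatorname{spec}\mathcal L_{out}}\gamma(\lambda).\tag{2}$$
We call $\tau_0(\mathcal G)$ the *delay margin*. It is the largest stability bound that can replace the one in [3, Theorem 2].

## 4 Convergence properties

We first use the shape of $\Lambda$ to find admissible polynomials, and then realize them by graphs. The first proposition moves the equilibrium measure onto a real segment. Such a measure is known in potential theory as a mother body.

**Proposition 1.** *There is a probability measure $\nu$ on $J=[1/e,\pi/2]$ such that $\int\log|\lambda-x|\,d\nu(x)=\log\kappa+g(\lambda)$ outside the interior of $\Lambda$.*

*Proof.* By the description of the principal branch of the Lambert function [13], $f(w)=we^{-w}$ maps $\{a+ib:|b|<\pi,\ a<b\cot b\}$ conformally onto $\mathbb C\setminus[1/e,\infty)$. The part $\Omega$ where $a>0$ is mapped onto $\operatorname{int}\Lambda\setminus J$, and the part where $a<0$ onto the exterior of $\Lambda$.

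Let $u=g$ outside $\Lambda$, and let $u(f(w))=-g(f(-\bar w))$ for $w\in\overline\Omega$. Since $g$ is symmetric about the real axis, $u$ is well defined and continuous. By reflection it is harmonic off $J$. We show that its upward derivative on the upper side of $J$ is nonnegative.

That side corresponds to $w=b\cot b+ib$ with $0<b<\pi/2$. The reflected point is
$$z(b)=f(-\bar w)=\frac b{\sin b}\,e^{b\cot b}\,e^{i(\pi-2b)}.$$
By the chain rule, the upward derivative of $u$ equals the derivative of $g$ at $z(b)$ along the vector $\mathbf n=-ie^{2\bar w}(1+\bar w)/(1-\bar w)$. This vector is normal to the arc $z(\cdot)$, and
$$\arg\mathbf n=\pi-2b-\arctan\frac{b^2/\sin^2b-1}{2b}.$$
The Taylor coefficients of $b^2/\sin^2b$ are nonnegative. Hence $\arg\mathbf n$ decreases from $\pi$ to $-\arctan(\frac\pi4-\frac1\pi)$, which is greater than $-\arctan\frac2\pi$.

The arc is a polar graph with a monotonically turning normal. Together with the real axis it therefore bounds a convex set $K$, with outer normal $\mathbf n$ at $z(b)$. Since $|z(b)|\ge b\ge\pi/2-\arg z(b)$, the set $K$ contains the upper half of $\Lambda$.

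The maximum of $\Re(\xi\bar{\mathbf n})$ over $\xi\in\Lambda$ is attained in that upper half if $\arg\mathbf n\ge0$, and at the corner otherwise. In both cases it is at most $\Re(z(b)\bar{\mathbf n})$. Thus
$$\partial_{\mathbf n}g(z(b))=\int\frac{\Re\big((z(b)-\xi)\bar{\mathbf n}\big)}{|z(b)-\xi|^2}\,d\nu_0(\xi)\ge0.$$

By symmetry, $u$ is subharmonic across the interior of $J$. The endpoints are removable because $u$ is continuous. Let $\nu$ be its Riesz measure. The difference between $u$ and $\int\log|\cdot-x|\,d\nu(x)$ is harmonic in the plane with at most logarithmic growth, so it is constant. The behavior at infinity shows that $\nu$ has mass one and that the constant is $-\log\kappa$. $\square$

**Proposition 2.** *Let $Y(x)=2-s-x/t$. If $t<\kappa$ is close enough to $\kappa$ and $s>0$ is small enough, then $\int W_k(Y)\,d\nu>0$ for every $k\ge1$.*

*Proof.* On the boundary of $\Lambda$, Proposition 1 reads
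$$\int\log(x^2-2x\omega\sin\omega+\omega^2)\,d\nu=2\log\kappa.$$
The terms of order $0$ and $2$ in $\omega$ give
$$\int\log(x/\kappa)\,d\nu=0,\qquad\int(1/x-1)^2\,d\nu=1.\tag{3}$$
The last integrand is below $2.96$ on $J$, and below $0.853$ where $x>0.52$. Hence $\nu\{x\le0.52\}>1/15$. For $0.64\le t\le\kappa$ and $0\le s\le0.005$ we obtain
$$-\tfrac12\le Y\le\tfrac32\ \text{ on }J,\qquad\nu\{Y\ge1.18\}>\tfrac1{15}.\tag{4}$$
Note also that $|W_k|\le1$ on $[-\frac12,0]$.

Let $k\ge42$ and put $S_d=\int\max(Y,0)^d\,d\nu$. Then $S_k>1.18^k/15>k+2$. For a proper divisor $d$ of $k$, Hölder's inequality gives $S_d\le\sqrt{S_k}$. At most $\sqrt k$ divisors have $\mu(k/d)=-1$. Therefore
$$\int W_k(Y)\,d\nu\ge S_k-\sqrt{kS_k}-1\ge\tfrac12(S_k-k-2)>0.$$

For $k<42$ it suffices, by continuity, to treat $t=\kappa$ and $s=0$. Then $\int\log(2-Y)\,d\nu=0$ by (3). In view of (4), it is enough to prove
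$$W_k(y)+\varphi(k)\log(2-y)>0\qquad\left(-\tfrac12\le y\le\tfrac32,\ y\ne1\right).\tag{5}$$
For $k=1$ the left side is concave and positive at both endpoints. For $k=2$ it vanishes at $y=1$ and has derivative $(y-1)(3-2y)/(2-y)$. For $k\ge3$ and $y\le0$ it is at least $2\log2-1$.

Finally, let $k\ge3$ and $y\ge0$. The sequence $\beta_d=y^d-y-(d-1)(y^2-y)$ is convex, with $\beta_1=\beta_2=0$. Hence $0\le\beta_d\le\frac{d-2}{k-2}\beta_k$ for $2\le d\le k$. Moreover,
$$W_k(y)-\varphi(k)W_2(y)=\sum_{d\mid k}\mu(k/d)\beta_d.$$
If $k$ has at most two distinct prime factors, the subtracted terms total at most $(\frac12+\frac13)\beta_k$. The only other case below $42$ is $k=30$, where they total at most $\frac{25}{28}\beta_k$. Thus $W_k\ge\varphi(k)W_2$, and (5) follows from the case $k=2$. $\square$

The next proposition is a version of the Fekete–Szegő theorem [7] that keeps the net traces positive. The multiplicative rounding in its proof is in the spirit of [14].

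**Proposition 3.** *Let $\lambda^*$ be nonreal, with $|\lambda^*-2|<2$ and $\gamma(\lambda^*)>1/\kappa$. There are admissible polynomials $q_N$ with roots $\zeta_N\to2-\lambda^*$ such that $\gamma(2-y)\le\gamma(2-\zeta_N)$ for every root $y$ of $q_N$.*

*Proof.* Choose $s,t$ as in Proposition 2, with $1/t+2s/\pi<\gamma(\lambda^*)$, and put $R=2-s-\Lambda/t$. On $R$ we have $|y|<2$ and $\gamma(2-y)<\gamma(\lambda^*)$. Both inequalities persist on a compact convex neighborhood $R'$ of $R$.

Let $\zeta=2-\lambda^*$. Choose $\theta_0<\rho<\theta<2$ such that $R'\cup\{\zeta\}\subset\{|y|<\rho\}$, and define
$$H(y)=(y-\theta)(y-\zeta)(y-\bar\zeta),\qquad\Phi(y)=\exp\int\log(y-Y)\,d\nu.$$
Since $\nu$ has mass one, $\Phi$ is single valued and analytic outside $R$. Its Laurent series $y+\cdots$ at infinity is real. By Proposition 1, $|\Phi|$ equals $c=\kappa/t>1$ on $\partial R$ and is larger outside.

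Consider
$$f_N=H\,\Phi^Ne^{\Psi_N},\qquad\Psi_N=\sum_{j=1}^{N+3}a_j\Phi^{-j}.$$
The coefficient of $y^{N+3-j}$ in $f_N$ is $a_j$ plus a real function of $a_1,\dots,a_{j-1}$. We can therefore choose $a_j\in[-\frac12,\frac12]$ successively so that the polynomial part $q_N$ of $f_N$ is a monic integer polynomial. Outside $R$ we have $|\Psi_N|\le1/(c-1)$.

Let $c_2>c$ be the minimum of $|\Phi|$ off the interior of $R'$. Take a contour around $R$, interior to $R'$, on which $|\Phi|\le c_1<c_2$. Cauchy's formula on this contour gives $q_N-f_N=O(c_1^N)$ uniformly off the interior of $R'$. Hence $q_N\Phi^{-N}e^{-\Psi_N}-H\to0$ uniformly there.

By Rouché's theorem, for large $N$ the polynomial $q_N$ has exactly three roots outside $R'$. They are a real root $\theta_N\to\theta$ and a pair $\zeta_N,\bar\zeta_N$ with $\zeta_N\to\zeta$. Since $\gamma(2-\theta)<1<\gamma(\lambda^*)$, the assertion about $\gamma$ follows.

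Let $H_N$ be the monic cubic with these roots. By the maximum principle, $q_N/(H_N\Phi^Ne^{\Psi_N})\to1$ uniformly outside $R'$. So $\log\big(q_N/(H_N\Phi^N)\big)$ is bounded on $|y|\ge\rho$, uniformly in $N$. Cauchy's estimates for its Laurent coefficients give
$$\sum_{q_N(y)=0}y^k=N\int Y^kd\nu+\theta_N^k+O(k\rho^k).$$
As $\sqrt{\theta_N}<\rho$, it follows that
$$W_k[q_N]=N\int W_k(Y)\,d\nu+\theta_N^k+O(k^2\rho^k),$$
uniformly in $k$ and in large $N$. By Proposition 2, this is positive for all $k$ beyond a bound independent of $N$. For the finitely many remaining $k$ it is positive once $N$ is large. $\square$

We now construct the graphs. Matching the first net traces by disjoint cycles and working with polynomial matrices are ideas from [9]. Marker words are a standard device of symbolic dynamics [15], and the last step is the state splitting of [16]. The additional difficulty is that the given nodes must not be split, since splitting a node creates an eigenvalue equal to its degree.

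**Proposition 4.** *Let $\mathcal G$ be a balanced graph, possibly a single node, whose Laplacian eigenvalues lie in $\Sigma=\{0,2,(3\pm\sqrt5)/2\}$. Let $q$ be admissible. Then $\mathcal G$ is an induced subgraph of a strongly connected balanced graph $\mathcal G'$ such that:*

1. *the degree of every old node increases by one, and every new node has degree $1$ or $2$;*
2. *the distinct Laplacian eigenvalues of $\mathcal G'$ are $0$, the numbers $2-y$ with $q(y)=0$, and possibly $2$.*

*Proof.* We construct the matrix $T=2I-\mathcal L'$.

Let $\theta$ be the dominant root of $q$ and fix $\alpha\in(\theta,2)$. For power series we use the submultiplicative norm $\|\sum c_kv^k\|=\sum|c_k|\alpha^{-k}$. An integer series of norm at most $\alpha^{-d}$ is divisible by $v^d$.

Fix $m\ge3$ and $\sigma>0$ with $\frac m{m-1}\log_2\alpha<1-3\sigma$. Then fix an integer $k_0$ with
$$\sigma k_0\ge m+3,\qquad\sum_{k\ge k_0}k\,2^{-\lfloor\sigma k\rfloor}\le\tfrac12,$$
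and put $\eta=2^{-k_0-m-5}$.

*Step 1: cycles.* The matrix $B_0=I-\mathcal L$ has row and column sums one. Its characteristic polynomial $q_0$ is a product of factors $y\pm1$ and $y^2+y-1$, so $W_k[q_0]=O(\theta^k)$. The ratios $W_k[q]/\theta^k$ are positive and tend to one. Hence, for a large integer $r$, all the integers $o_k=(rW_k[q]-W_k[q_0])/k$ are nonnegative, and $o_k=O(\theta^k)$.

Let $B$ be the direct sum of $B_0$ and of $o_k$ cyclic permutation matrices of order $k$, for each $k\le k_1$. Let $V$ be its index set, and put
$$P=I-vB,\qquad\chi=\det P,\qquad Q=(q^*)^r.$$
By (1), $Q/\chi=\prod_{k>k_1}(1-v^k)^{o_k}$. Fix $k_1$ so large that $\|Q/\chi-1\|\le\eta$.

*Step 2: an exact determinant.* The matrix $B_0$ is conjugate over $\mathbb Z$ to a block triangular matrix with diagonal blocks $\pm1$ and $\left[\begin{smallmatrix}0&1\\1&-1\end{smallmatrix}\right]$. To see this, intersect a maximal chain of invariant rational subspaces with the integer lattice. Each quotient of rank two is a free module over the principal ideal domain $\mathbb Z[\theta_0]$.

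After this conjugation, every leading principal minor of $P$ divides $\chi$. Gaussian elimination therefore works over the ring $\mathbb Z[v,1/\chi]$. A diagonal matrix of determinant one is a product of elementary matrices, by Whitehead's lemma. So, up to the conjugation, $\operatorname{diag}(P,1/\chi)$ is a product of elementary matrices over this ring.

Truncate the off-diagonal entry of each elementary factor at degree $N$, and multiply the resulting product on the right by $\operatorname{diag}(I,Q)$. Undoing the conjugation, we obtain an integer polynomial matrix $E$, indexed by $V^*=V\cup\{*\}$, such that
$$\det\big(\operatorname{diag}(P,1)-E\big)=Q.\tag{6}$$
Its degree is $O(N)$. Since $\chi$ has no zeros in $|v|\le1/\alpha$, there is $\vartheta<1$ such that all entries of $E$ have norm $O(\vartheta^N)$, except that $\|E_{**}\|\le\eta+O(\vartheta^N)$.

From now on $N$ is large and $h=\lfloor\sqrt N\rfloor$. Put $F_j=\sum_i|E_{ij}|$, with absolute values taken coefficient by coefficient.

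*Step 3: wiring.* An arc from $u$ to $u'$ means an entry $T_{uu'}=1$, and loops are allowed in $T$. Every node has a level in $\{0,\dots,m+1\}$ and two outgoing arcs. Its *0-arc* leads to level $0$. Its *1-arc* leads from level $s$ to level $\min(s+1,m+1)$. The one exception is that the rows of $B$ replace the 0-arcs of the nodes of $V$. Thus all row sums of $T$ equal two. We start with the following nodes.

- There is one *base node* $b_s$ of each level $s$. Every arc not otherwise specified leads to a base node.
- The nodes of $V^*$ have level $0$.
- Each $j\in V$ has a *ramp*, a path of $h$ new nodes of level $0$. It starts at a node $\hat j$ and leads to $j$ by $h$ 0-arcs. Put $h_j=h$, and also $\hat*=*$ and $h_*=0$.
- There are nodes $p$ of level $m$ and $p'$ of level $0$. The 0-arc of $b_m$ leads to $p'$.

We need one operation. Take a source node and $N^{O(1)}$ targets of level at most $m$. For each target $u$, let $c_u$ be a polynomial of degree $O(N)$ whose $k$-th coefficient is an integer in $[0,\alpha^k]$. Suppose that $v^{k_0}$ divides $c_*$ and that $v^h$ divides every other $c_u$. We insert an acyclic set of $N^{O(1)}$ nodes of levels below $m$, such that $c_u$ counts, by length, the paths through this set from the source to $u$.

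To do so, expand the coefficients in binary. To each resulting term $2^av^k$ assign a word of length $k$ over $\{0,1,?\}$, consisting of:

1. the block $10$;
2. an address of $\lfloor\sigma k\rfloor$ blocks, each $00$ or $10$;
3. $a$ symbols $?$, in $\lceil a/(m-1)\rceil$ runs of length at most $m-1$, each run followed by $0$;
4. padding zeros, followed by $1^s$, where $s$ is the level of the target.

Without padding the length is at most $2+2\sigma k+(1-3\sigma)k+1+m\le k$. By Kraft's inequality the addresses can be chosen prefix-free, because their Kraft sum is at most $\frac12+N^{O(1)}2^{-\lfloor\sigma h\rfloor}\le1$.

The inserted nodes are the pairs formed by a nonempty proper prefix of a word and a level that can be reached by reading it. The arcs follow the words, with $?$ allowing either arc, and the last letter leads to the target. Each word gives exactly $2^a$ paths of length $k$, as required.

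We apply this operation to the sources $i\in V^*$ and $p'$. The targets are the nodes $\hat j$, $j\in V^*$, and the polynomials are
$$c_{ij}=v^{-h_j}(E_{ij}+F_j),\qquad c_{p'j}=v^{-h_j-m-1}F_j.$$
Their coefficients are nonnegative, and for each source $u$
$$\|c_{u*}\|\le2^{-k_0-3},\qquad\|c_{uj}\|=O(2^h\vartheta^N)\quad(j\in V).\tag{7}$$
So the hypotheses of the operation hold. For each source $i\in V^*$ we also include the word $1^m$, with target $p$. It shares only its first letter with the other words.

*Step 4: an integer left eigenvector.* We define integer weights $\ell$. The *inflow* of a node $u$ is $\sum_{u'}\ell(u')T_{u'u}$, and our aim is to make it equal to $2\ell(u)$.

Put $\ell=1$ on $V$ and $\ell(*)=2^{2h-k_0}$. Along each ramp use the weights $2^{h-1},\dots,2,1$. The inflow is then correct on $V$, because $B$ has column sums one. It is also correct at every ramp node other than $\hat j$.

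At the other non-base nodes, let $\ell$ be half the inflow, rounded up. We proceed in acyclic order: first the nodes inserted for $V^*$, then $p$, then $p'$, then the nodes inserted for $p'$. At $p'$ we use the inflow $\ell(b_m):=2^{2h}-\ell(p)$.

Each rounding at an inserted node adds at most one unit of flow, which is afterwards only divided among arcs. Therefore $\ell(p)\le2^{2h}$ and $0\le\ell(p')\le2^{2h-1}$, so the weights of the sources total at most $2^{2h}$. The inflow of $\hat j$ is consequently at most
$$2^{2h+1}\max_uc_{uj}(1/2)+N^{O(1)},$$
which is at most $2\ell(\hat j)$ by (7). Thus every non-base node has an integer deficit $d(u)=2\ell(u)-\text{inflow}(u)\ge0$. It is zero on $V$, at most $2^{2h-k_0+1}$ at $*$, and at most $2^h$ elsewhere.

Put $\ell(b_{m+1})=2^{2h}$. Apply the operation of Step 3 once more, with source $b_{m+1}$ and with first block $00$ in place of $10$. For each binary summand $2^a$ of $d(u)$, give the target $u$ the term $v^{2h+1-a}$. These words contain no $?$, so the inserted nodes form a tree. Give a node at depth $k$ the integer weight $2^{2h-k}$. The inflows in the tree are then correct, and each word delivers exactly $2^a$ to its target. All deficits are now zero.

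Let $Z$ be the matrix of the transitions between levels. It has the left eigenvector $\xi$ for the eigenvalue $2$, where $\xi_s=2^{2h+m-s}$ for $s\le m$ and $\xi_{m+1}=2^{2h}$. Define $\ell(b_s)$ so that the weights on level $s$ sum to $\xi_s$. This agrees with the two values already used, since $p$ is the only non-base node of level at least $m$. The vector $\ell^{\top}(T-2I)$ vanishes at non-base nodes and sums to zero on every level. Hence $\ell^{\top}T=2\ell^{\top}$.

*Step 5: the spectrum.* The functions that are constant on levels form an invariant subspace of $T$, on which $T$ acts as $Z$. The level after $m+1$ steps does not depend on the initial level. So $Z^{m+1}$ has rank one, and $\det(I-vZ)=1-2v$.

On the quotient, use the coordinates $f(u)-f(b_s)$, where $u$ is a non-base node and $s$ is its level. The only base nodes with arcs to non-base nodes are $b_m$ and $b_{m+1}$. The quotient matrix is therefore the restriction of $T$ to non-base nodes, with one extra entry $-1$ in position $(p,p')$.

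Outside $V^*$ this signed graph is acyclic. Its paths from $i\in V^*$ to $j\in V^*$ through that acyclic part have generating function
$$(E_{ij}+F_j)-v^{m+1}v^{h_j}c_{p'j}=E_{ij}.$$
Taking a Schur complement and using (6), we obtain
$$\det(I-vT)=(1-2v)\,Q(v).\tag{8}$$

The matrix $2I-T$ has zero row sums and nonpositive off-diagonal entries, and by (8) its zero eigenvalue is simple. So $\ell$ has constant sign, and its support is the unique closed communicating class. This class contains $V^*$ and the ramps. Every other node can be reached from them, because the 0-arc of $*$ leads to $b_0$. Thus $T$ is irreducible and $\ell>0$.

*Step 6: splitting.* Suppose that $\max\ell>1$. By irreducibility, some node $u$ of maximal weight receives an arc from a node of smaller weight. It is not in $V$, so its column has entries $0$ and $1$. Its inflow is $2\ell(u)$, so it receives at least three arcs.

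Two of these arcs have tails whose weights have the same parity. Put them in one class and the remaining arcs in another. Replace $u$ by two nodes, each receiving one class and each having all the outgoing arcs of $u$. A loop becomes an arc from each copy to the copy that receives its class. Give each copy half the total weight of its class. These weights are positive integers with sum $\ell(u)$.

The new matrix has two equal rows, and merging the two nodes recovers $T$. So (8) is preserved. So are the row sums, the block $B$, the $0/1$ entries outside that block, and the equation $\ell^{\top}T=2\ell^{\top}$. The matrix is still irreducible, since $\ell>0$ and the eigenvalue $2$ is simple.

The number of nodes grows while the total weight stays fixed. The process therefore ends with $\ell=\mathbf 1$. Then $\mathcal L'=2I-T$ is the Laplacian of a strongly connected balanced graph. Its block on $\mathcal G$ is $\mathcal L+I$, and its other diagonal entries are $1$ or $2$. Its eigenvalues are given by (8). $\square$

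We can now describe the possible margins. The first inequality below is the familiar consequence of Gershgorin's theorem; compare [4].

**Theorem 1.** *Every strongly connected graph with unit weights and $n\ge2$ satisfies $1/(2\bar\delta)<\tau_0\le\pi/4$. For each $t>\kappa$, the margins of all such graphs take only finitely many values in $[t,\infty)$.*

*Proof.* Both Laplacians have their eigenvalues in the disc $|\lambda-\bar\delta|\le\bar\delta$. For $\lambda\ne0$ and $\omega=\pi/2-|\arg\lambda|$, this gives $|\lambda|\le2\bar\delta\sin\omega<2\bar\delta\omega$. The lower bound follows from (2).

By (2), all eigenvalues lie in $\Lambda/\tau_0$. They are algebraic integers, and their conjugates are again eigenvalues. If $\tau_0>\pi/4$, every nonzero eigenvalue satisfies $|\lambda-1|<1$. The algebraic norm of $\lambda-1$ is then zero, so $\lambda=1$. The trace of $\mathcal L_{in}$ would be $n-1$, whereas it equals the number of edges, which is at least $n$.

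If $\tau_0\ge t>\kappa$, all eigenvalues lie in $\Lambda/t$, whose capacity is $\kappa/t<1$. By Fekete's theorem they belong to a finite set that depends only on $t$. Hence (2) takes only finitely many values. $\square$

**Theorem 2.** *Fix an integer $\Delta\ge2$. Let $\mathcal T_\Delta$ be the set of margins $\tau_0(\mathcal G)$ of strongly connected graphs with unit weights and $\bar\delta=\Delta$. The set of limit points of $\mathcal T_\Delta$ is*
$$\Big[\frac1{2\Delta},\ \kappa\Big].$$
*The same holds if only balanced graphs are allowed.*

*Proof.* By Theorem 1 there is no limit point outside this interval. It remains to show that the values $1/\tau_0$ of balanced graphs with $\bar\delta=\Delta$ are dense in $[1/\kappa,2\Delta]$.

Let $d\ge2$ and let $q$ be admissible. Starting from a single node, apply Proposition 4 a total of $d-1$ times. Use $y^2-y-1$ in all applications but the last, so that the eigenvalues stay in $\Sigma$, and use $q$ in the last.

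The first application gives a graph with an eigenvalue in $(0,2)$. This graph is not a directed cycle, so its maximum degree is two. Each later application raises the maximum degree by one. We obtain a strongly connected balanced graph $\mathcal G(d,q)$ of maximum degree $d$. Its eigenvalues are $0$, the numbers $2-y$ with $q(y)=0$, and possibly $2$.

Fix $a\in(1/\kappa,4)$ and an integer $0\le j\le\Delta-2$. Let $r$ be a large integer, and put
$$\omega=\pi/r,\qquad\lambda^*=a\,\omega\,e^{i(\pi/2-\omega)}.$$
Then $\gamma(\lambda^*)=a$. Also $|\lambda^*-2|<2$, because $a\omega<4\sin\omega$. Take $q_N$ from Proposition 3. Since $\gamma(2)=4/\pi<1/\kappa$, for large $N$ the maximum in (2) for $\mathcal G(\Delta-j,q_N)$ is attained at an eigenvalue $\lambda_N\to\lambda^*$.

Form the Cartesian product of this graph with $j$ directed cycles of length $r$. The product is strongly connected and balanced, and its maximum degree is $\Delta$. Its Laplacian eigenvalues are the sums of those of the factors. All eigenvalues of the cycle satisfy $\gamma<2$, and one of them is
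$$\lambda_c=1-e^{-2i\omega}=2\sin\omega\;e^{i(\pi/2-\omega)}.$$
By subadditivity, the margin of the product satisfies
$$\gamma(\lambda_N+j\lambda_c)\le1/\tau_0\le\gamma(\lambda_N)+2j.$$
As $N\to\infty$, the two bounds tend to $a+2j\sin\omega/\omega$ and $a+2j$. Letting $r\to\infty$, we approximate $a+2j$ as closely as we wish.

Since $1/\kappa<2$, the intervals $(1/\kappa+2j,\,4+2j)$ with $0\le j\le\Delta-2$ cover $(1/\kappa,2\Delta)$. This proves the density. $\square$

## 5 Examples

For $\bar\delta=1$ the graph is a directed cycle, and $\tau_0=\pi/(2n\sin(\pi/n))$. The only limit point is $1/2$, so Theorem 2 needs $\Delta\ge2$.

Isolated values above $\kappa$ do occur. For
$$A=\begin{bmatrix}0&1&0\\1&0&1\\1&0&0\end{bmatrix}$$
both Laplacians have characteristic polynomial $\lambda(\lambda-2)^2$. Thus $\tau_0=\pi/4$, and the upper bound of Theorem 1 is attained.

For every $\Delta\ge2$, the graph $\mathcal G(\Delta,y^2-y-1)$ has its eigenvalues in $\Sigma$, and its margin is exactly
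$$\tau_0=\frac{\pi}{3+\sqrt5}\approx0.6.$$
Take $\Delta=1000$. Every connected undirected graph with this maximum degree has margin below $0.0016$. The bound of [3, Theorem 2], evaluated on our graph, is below $2\cdot10^{-7}$. By Theorem 2, other graphs with the same maximum degree have margins above $0.641$.

## 6 Conclusions

For unit weights, a uniform delay and a vanishing tuning parameter, we have determined the limit points of the delay margins at each maximum degree $\Delta\ge2$. The best guarantee based on the degree alone is $1/(2\Delta)$. In the other direction, the largest limit point is the capacity $\kappa$, however large the hubs are.

These statements concern asymptotic stability only. Our graphs are very large, and we give no lower bound on the tuning parameter that they admit. Hubs also still affect the transient, since $x(\tau)=(I-\tau\mathcal L_{in})x_0$.

Two questions remain open. The first is the least number of agents needed to reach a given margin below $\kappa$ with maximum degree $\Delta$. The second is whether margins above $\kappa$ occur for arbitrarily large $\Delta$.
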